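\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\vis}{\operatorname{vis}}

\title{Bell Inequalities and the Detectability of\\ Character Dependence on a Phylogeny}
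\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two characters evolve down a known binary tree and are observed once, at its $n$ leaves. Chakrabarty, Kannan and Tian showed how to detect a dependence that pushes the pair consistently in one direction, even though the transition matrices of each character may change from edge to edge. We ask which dependencies can be detected at all. We work in the shared-eigenbasis model, with nontrivial eigenvalues bounded away from $1$. The joint transition matrices range over a compact family of irreducible reversible matrices with positive eigenvalues, which are either diagonal in the product eigenbasis or powers of one matrix.

Suppose the eigenspaces are \emph{skew}, a third-moment condition that holds, on three or more states, for the Jukes--Cantor model and for almost every eigenbasis. Then dependence is detectable exactly when no average of the joint matrices is a mixture of tensor products of matrices of the model. For diagonal families this says that a Bell inequality is violated. In the detectable case a test on triples of nearby leaves has error $e^{-\Omega(n)}$ on every tree; otherwise no test beats guessing in the worst case. Skewness is necessary. For all other eigenspaces, including those of the Cavender--Farris--Neyman and Kimura models, and for every small enough eigenvalue bound, some Bell violation is perfectly hidden on complete binary trees of even depth.

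We also show that uniform simultaneous substitutions at two DNA sites, on edges of length bounded above and below, can be told apart from independent Jukes--Cantor evolution with arbitrary edge lengths exactly when their rate exceeds three times the smaller single-substitution rate.
\end{abstract}

\section{Introduction}\label{sec:intro}

A \emph{character}, such as the nucleotide at one position of a gene, is usually modeled as a Markov chain running down an evolutionary tree. Deciding whether two characters evolved independently is a basic task of comparative biology~\cite{Ma90,Pa94}. It is difficult because evolution ran only once and only the leaves are seen. Standard tests can report associations on very little evidence~\cite{MF15}, and in codon models variation in rates can be mistaken for simultaneous substitutions~\cite{JYSB18}.

Chakrabarty, Kannan and Tian~\cite{CKT} gave tests with provable guarantees under a broad null hypothesis. Each character has its own unknown transition matrix on each edge, as in the no-common-mechanism model of Tuffley and Steel~\cite{TS97}. Independence means that the joint matrix on an edge is a tensor product $M_e\otimes N_e$. Their alternative adds a drift in a consistent direction, and their tester finds the drift by counting the leaves in each joint state. They assume consistency because deviations on different edges might otherwise cancel. Many natural dependencies have no drift, however. Two sites that tend to mutate together need not prefer any pair of states. This leads to our question: \emph{which dependencies can be detected at all?}

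There is an obstruction unrelated to cancellation. Suppose every edge carries the same joint matrix $P$, and that
\begin{equation}\label{eq:lhv}
P\big((a,b),(a',b')\big)=\sum_k p_k\,M_k(a,a')\,N_k(b,b')
\end{equation}
for a probability vector $p$ and legal single-character matrices $M_k,N_k$. Draw $k$ afresh for every edge. Given the draws, the characters are independent. Averaged over the draws, they evolve by $P$. Since we see a single sample, no valid test has any power against $P$. Equation~\eqref{eq:lhv} is Bell's definition of a local hidden-variable model~\cite{Bell64}, with the parent's states as the measurement settings and the child's states as the outcomes. We therefore call such a $P$ \emph{local}.

The real issue is the converse. In a Bell experiment the settings are known. Here the internal states are unobserved, and an imitation of the leaves need not imitate any one edge. We prove that the converse nevertheless holds in shared-eigenbasis models whose eigenvectors satisfy a third-moment condition, for the reversible alternatives defined in Section~\ref{sec:prelims}. We also prove that this condition is exactly the right one when the eigenvalue bound is small. One consequence is that a joint process with given eigenvalues can be detectable on four states and undetectable on two.

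The closest earlier result is that of~\cite{CKT}, and ours complements it. Their drift matrices need not be reversible, while we can detect dependencies that leave the expected counts unchanged. Several of our tools have precedents. Convex hulls govern the testing of arbitrarily varying sources when every symbol is observed~\cite{FS96}. In phylogenetics, convex hulls of leaf distributions have been used to decide whether the \emph{tree} can be identified from a mixture~\cite{SV07,MMS08,CS17}. In particular, \v{S}tefankovi\v{c} and Vigoda~\cite{SV07} prove that either a linear test exists or two mixtures coincide. Our task is to decide between two such possibilities from the matrix on a single edge. The use of leaf triples goes back to Chang~\cite{Ch96}, and coordinates adapted to a common eigenbasis are developed in~\cite{CHT}. Bell-type inequalities have been used to rule out hidden common causes in social networks~\cite{VG11}. To our knowledge they have not been connected to character dependence before.

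\section{Preliminaries and Statement of Results}\label{sec:prelims}

\noindent{\bf The Model of Evolution.}
Trees are rooted, every internal vertex has two children, and there are $n\ge3$ leaves. A character takes values in a set $\Sigma$ of $s\geq 2$ states. Matrices act on functions by $(Mf)(a)=\sum_b M(a,b)f(b)$. Fix a positive distribution $\pi$ on $\Sigma$ and an orthogonal decomposition
\[
L^2(\pi)=V_0\oplus V_1\oplus\dots\oplus V_m
\]
into nonzero \emph{eigenspaces}, where $V_0$ consists of the constants. Let $\Pi_i$ be the orthogonal projection onto $V_i$, and fix $0<\lambda<1$. A \emph{model} is a nonempty compact set $\cM$ of stochastic matrices of the form
\begin{equation}\label{eq:model}
M=\Pi_0+\sum_{i=1}^m x_i\Pi_i,\qquad 0\le x_i\le\lambda .
\end{equation}
The \emph{full model} $\cM_\lambda$ contains all such stochastic matrices. For uniform $\pi$ this is the shared-eigenbasis model of~\cite{CKT}, with their norm bound relaxed to an eigenvalue bound. We call $\lambda$ \emph{small} if \eqref{eq:model} has positive entries for every $x\in[0,\lambda]^m$. Every $\lambda$ close enough to $0$ is small.

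The case $m=1$ is the \emph{equal-input} model. With uniform $\pi$ it is the Jukes--Cantor model, which for $s=2$ is called the Cavender--Farris--Neyman (CFN) model. In the CFN model every $\lambda<1$ is small.

\begin{definition}
A triple $(i,j,k)$ is \emph{visible} if $\E_\pi[fgh]\ne0$ for some $f\in V_i$, $g\in V_j$, $h\in V_k$. The eigenspaces are \emph{skew} if there is a $j$ such that $(i,j,j)$ is visible for all $i=0,\dots,m$.
\end{definition}

Visibility does not depend on the order of the triple, and $(0,j,k)$ is visible exactly when $j=k$. The next proposition is proved in Appendix~\ref{app:skew}.

\begin{proposition}\label{prop:skew}
The eigenspaces of every equal-input model other than CFN are skew. For $s\ge3$ and any $\pi$, so are those given by almost every orthonormal basis of $V_0^\perp$. The eigenspaces of the CFN model and of Kimura's two- and three-parameter models are not skew.
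\end{proposition}

\noindent{\bf Local Matrices.}
The two characters $X,Y$ have joint state $W_v=(X_v,Y_v)\in\Omega=\Sigma^2$ at vertex $v$. Put $\nu=\pi\otimes\pi$. For a joint index $\alpha=(i,j)$ put $V_\alpha=V_i\otimes V_j$ and $\Pi_\alpha=\Pi_i\otimes\Pi_j$, and write $o=(0,0)$. A triple of joint indices is \emph{visible} if both of its component triples are. Equivalently, $\E_\nu[fgh]\neq0$ for some $f,g,h$ in the three corresponding spaces.

Let $\cD$ be the algebra of \emph{diagonal} matrices $Q=\sum_\alpha z_\alpha(Q)\Pi_\alpha$. A stochastic matrix in $\cD$ has $z_o=1$ and is reversible with respect to $\nu$. Put
\[
\cQ_0=\{M\otimes N: M,N\in\cM\},\qquad \cL=\conv\cQ_0\subset\cD .
\]
The members of $\cL$ are the \emph{local} matrices. A \emph{Bell inequality} is a linear functional $b=\sum_\alpha b_\alpha z_\alpha$ that is nonnegative on $\cL$.

For the full model with small $\lambda$, these are the Bell inequalities of physics. Indeed, the coordinates $z_{i0}/\lambda$, $z_{0j}/\lambda$, $z_{ij}/\lambda^2$, for $i,j\ge1$, identify $\cL$ with
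\begin{equation}\label{eq:cor}
\conv\{(x_i,\;y_j,\;x_iy_j)_{i,j}: x,y\in\{0,1\}^m\},
\end{equation}
the Bell polytope for two parties with $m$ binary measurements each.

\medskip\noindent{\bf The Dependence Model.}
In an \emph{independent process} each edge carries an arbitrary matrix from $\cQ_0$, and the two root states are independent with arbitrary laws. In a \emph{$\cP$-process} each edge carries an arbitrary matrix from a family $\cP$, and the root law is arbitrary.

\begin{definition}
A nonempty compact family $\cP$ of stochastic matrices on $\Omega$ is \emph{admissible} if each member has positive real eigenvalues, with $1$ a simple eigenvalue, and one of the following holds.
\begin{enumerate}
\item[(a)] $\cP\subset\cD$.
\item[(b)] $\cP=\{P^t:t\in I\}$, where $I\subset(0,\infty)$ is compact and $P$ is a stochastic matrix with positive eigenvalues that is reversible with respect to some positive distribution.
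\end{enumerate}
\end{definition}

Type (b) includes every irreducible, reversible, continuous-time model of coevolution whose edge lengths lie in an interval $[t_0,t_1]$ with $t_0>0$. Type (a) describes dependence without drift: if the root has law $\nu$, then $X_v$ and $Y_v$ are independent at every single vertex $v$.

A \emph{tester} sees the tree and the joint states at the leaves, and may depend on $\cM$ and $\cP$. Its \emph{error} is its worst probability of answering ``dependent'' on an independent process, plus its worst probability of answering ``independent'' on a $\cP$-process. We call $\cP$ \emph{detectable} if some tester has error tending to $0$ as $n\to\infty$, uniformly over trees. We call $\cP$ \emph{hidden} on a tree if some mixture of $\cP$-processes has the same leaf distribution as some mixture of independent processes. In that case every tester has error at least $1$, which is no better than guessing.

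\medskip\noindent{\bf Informal Statement of Results.}
\begin{enumerate}
\item If the eigenspaces are skew, an admissible family $\cP$ is detectable if and only if $\conv\cP\cap\cL=\emptyset$. The error is then exponentially small on every tree. Otherwise $\cP$ is hidden on every tree (Theorem~\ref{thm:main}).
\item For the full model with small $\lambda$, this criterion is valid for all admissible families \emph{only if} the eigenspaces are skew (Theorem~\ref{thm:hidden}).
\item Against $s$-state Jukes--Cantor evolution with arbitrary edge lengths, uniform simultaneous substitutions on edges of length in $[t_0,t_1]$ are detectable if and only if their rate exceeds $s-1$ times the smaller single-substitution rate (Theorem~\ref{thm:jc}).
\end{enumerate}
We do not determine the exact boundary of detectability for diagonal families in models that are not skew. Nor do we treat the more general models of~\cite{CKT}, in which no eigenbasis is shared.

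\section{The Tester and an Outline of the Analysis}\label{sec:tester}

Counting leaves cannot suffice. For a single admissible matrix with positive entries, and a model containing a matrix with positive entries, we show in Appendix~\ref{app:census} that counts detect nothing but a change in the stationary distribution. Our tester looks at triples of nearby leaves instead.

Call a vertex \emph{shallow} if it has a descendant leaf, possibly itself, within distance $3$. A leaf $\ell$ is \emph{good} if it has a grandparent, and both its sibling and its parent's sibling are shallow. Let $\ell'$ and $\ell''$ be nearest descendant leaves of these two vertices. We call $(\ell,\ell',\ell'')$ the \emph{tripod} of $\ell$. Its three legs meet at the parent of $\ell$. The first leg is a single edge, and the other two have at most five edges each. The following claim is proved in Appendix~\ref{app:good}.

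\begin{claim}\label{clm:good}
Every tree has at least $n/2$ good leaves.
\end{claim}

Let $\cQ$ be either $\cQ_0$ or an admissible family. Its members commute and are reversible with respect to a common positive distribution $\mu$. Define the \emph{star law}
\[
S(Q_1,Q_2,Q_3)(w_1,w_2,w_3)=\sum_{w\in\Omega}\mu(w)\,Q_1(w,w_1)\,Q_2(w,w_2)\,Q_3(w,w_3).
\]
Let $\cK(\cQ)$ be the convex hull of the star laws in which $Q_1\in\cQ$ and each of $Q_2,Q_3$ is a product of one to five members of $\cQ$. This set is compact. By reversibility, if the root has law $\mu$ then the law of every tripod belongs to $\cK(\cQ)$.

\medskip
\noindent\fbox{\begin{minipage}{.95\textwidth}
{\em Algorithm} {\bf Tripod Test}\\
\underline{Input:} The tree and the joint states at its leaves\\
\underline{Parameter:} A tolerance $\eps>0$

\medskip
1. Compute the empirical distribution $\hat p$ of $(W_\ell,W_{\ell'},W_{\ell''})$ over the good leaves $\ell$.\\
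2. Answer ``dependent'' if the $\ell_\infty$ distance from $\hat p$ to $\cK(\cQ_0)$ exceeds $\eps$. Otherwise answer ``independent''.
\end{minipage}}
\medskip

Section~\ref{sec:conc} shows that $\hat p$ is close to $\cK(\cQ)$ with overwhelming probability. It then remains to show that $\cK(\cP)$ and $\cK(\cQ_0)$ are disjoint. The difficulty is that a Bell inequality concerns one edge, whereas every informative statistic of the leaves involves several unknown edges. The key identity is the following. For stochastic $Q_1,Q_2,Q_3\in\cD$ and $f\in V_\alpha$, $g\in V_\beta$, $h\in V_\gamma$, conditioning on the center of the star gives
\begin{equation}\label{eq:star}
\E_{S(Q_1,Q_2,Q_3)}\big[f(w_1)g(w_2)h(w_3)\big]=z_\alpha(Q_1)\,z_\beta(Q_2)\,z_\gamma(Q_3)\;\E_\nu[fgh].
\end{equation}
So a tripod measures exactly those products of eigenvalues whose index triple is visible. With skew eigenspaces we can measure every eigenvalue of the first leg multiplied by \emph{one common} nonnegative factor, which preserves the sign of any Bell inequality (Section~\ref{sec:analysis}). Without skewness, we find a facet of $\cL$ for which three edges with a slight violation look exactly like a mixture of three edges with none (Section~\ref{sec:hidden}).

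\section{Concentration of the Tripod Counts}\label{sec:conc}

Let $\cQ$ and $\mu$ be as above. By compactness there is a $\rho<1$ such that every member of $\cQ$ contracts mean-zero functions in $L^2(\mu)$ by the factor $\rho$. Exponential bounds for Markov chains on trees are known under various contraction assumptions~\cite{BDG14,Ko12,Sh19}. We give a short truncation argument, in the spirit of~\cite{BDG14}, for the form that we need.

\begin{lemma}\label{lem:conc}
For every $\delta>0$ there are $C,c>0$, depending only on $\delta$ and $\cQ$, with the following property. Consider any process with edge matrices in $\cQ$. Let $\ell$ range over any set of leaves that have grandparents $u_\ell$. Let $G_\ell\in[0,1]$ be a function of the states of leaves at most five levels below $u_\ell$, and let $m_\ell$ be its mean when the root law is replaced by $\mu$. Then
\[
\Pr\Big[\,\Big|\sum_\ell (G_\ell-m_\ell)\Big|>\delta n\Big]\le Ce^{-cn}.
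\]
\end{lemma}

\begin{proof}
Choose $L$ with $\rho^L(\min_w\mu(w))^{-1/2}\le\delta/3$. A vertex is the grandparent of at most four leaves, so at most $2^{L+2}$ indices $\ell$ have $u_\ell$ at depth less than $L$. By enlarging $C$ we may assume $2^{L+2}\le\delta n/3$, and we discard these indices.

For every other $\ell$, let $v_\ell$ be the ancestor $L$ levels above $u_\ell$. The function $g_\ell(w)=\E[G_\ell\mid W_{u_\ell}=w]$ has $\mu$-mean $m_\ell$. The conditional expectation $\E[G_\ell\mid W_{v_\ell}]$ is obtained by applying $L$ members of $\cQ$ to $g_\ell$. By the choice of $L$, it is always within $\delta/3$ of $m_\ell$. It remains to bound
\[
Z=\sum_\ell\big(G_\ell-\E[G_\ell\mid W_{v_\ell}]\big).
\]

Reveal the states one vertex at a time, each vertex after its parent. For each $\ell$, consider the process that is $0$ until $v_\ell$ is revealed and afterwards equals $\E[G_\ell\mid\text{revealed states}]-\E[G_\ell\mid W_{v_\ell}]$. By the Markov property this is a martingale, and its steps have size at most $1$. It moves only when the revealed vertex lies on a path from $v_\ell$ to a leaf read by $G_\ell$. Such a vertex is within distance $L+5$ of $u_\ell$. Hence at most $K=2^{L+9}$ of these martingales move in any one step. Their sum ends at $Z$ after fewer than $2n$ steps, so Azuma's inequality gives $\Pr[|Z|>\delta n/3]\le2\exp(-\delta^2n/(36K^2))$.
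\end{proof}

Apply the lemma to the indicator of each of the $s^6$ tripod patterns, and use Claim~\ref{clm:good}.

\begin{corollary}\label{cor:conc}
For every $\eps>0$ and every process with edge matrices in $\cQ$, the $\ell_\infty$ distance from $\hat p$ to $\cK(\cQ)$ is at most $\eps$ with probability at least $1-Ce^{-cn}$. Here $C,c>0$ depend only on $\eps$ and $\cQ$.
\end{corollary}

\section{Analysis of the Tester}\label{sec:analysis}

\begin{theorem}\label{thm:main}
Let $\cM$ be a model and $\cP$ an admissible family.
\begin{enumerate}
\item[(i)] If $\conv\cP\cap\cL\ne\emptyset$, then $\cP$ is hidden on every tree.
\item[(ii)] If $\conv\cP\cap\cL=\emptyset$ and the eigenspaces are skew, then for every small enough constant $\eps$ the Tripod Test has error at most $Ce^{-cn}$ on every tree. The constants $C,c>0$ depend only on $\cM$, $\cP$ and $\eps$.
\item[(iii)] If $\cP\not\subset\cD$, then the conclusion of (ii) holds whether or not the eigenspaces are skew.
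\end{enumerate}
\end{theorem}

We derive the theorem from two lemmas, which are proved in the subsections below.

\begin{lemma}\label{lem:diag}
If $\cP\subset\cD$ is admissible, the eigenspaces are skew and $\conv\cP\cap\cL=\emptyset$, then $\cK(\cP)\cap\cK(\cQ_0)=\emptyset$.
\end{lemma}

\begin{lemma}\label{lem:nondiag}
If $\cP\not\subset\cD$ is admissible, then $\cK(\cP)\cap\cK(\cQ_0)=\emptyset$.
\end{lemma}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:main}}]
For (i), suppose that $\bar P=\sum_kp_kP_k=\sum_lq_l\,M_l\otimes N_l$, where $P_k\in\cP$, $M_l,N_l\in\cM$, and $p,q$ are probability vectors. Fix the root state. The leaf distribution is linear in the matrix on each edge. So drawing $P_k$ with probability $p_k$, independently on every edge, gives the leaf distribution of the process with $\bar P$ on every edge. Drawing $M_l\otimes N_l$ with probability $q_l$ gives the same distribution.

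For (ii) and (iii), the lemmas show that the compact sets $\cK(\cP)$ and $\cK(\cQ_0)$ are at some distance $d>0$. Take $\eps<d/2$. The test is correct whenever $\hat p$ is within $\eps$ of the set corresponding to the true hypothesis. Now apply Corollary~\ref{cor:conc}.
\end{proof}

\subsection{Diagonal families}

\begin{proof}[{\bf Proof of Lemma~\ref{lem:diag}}]
The sets $\conv\cP$ and $\cL$ are disjoint, compact and convex, and they lie in the hyperplane $z_o=1$. Hence some Bell inequality $b=\sum_\alpha b_\alpha z_\alpha$ is negative on $\cP$.

Let $j$ be as in the definition of skewness, and put $\beta=(j,j)$. Then $(\alpha,\beta,\beta)$ is visible for every joint index $\alpha$. Choose $f_\alpha\in V_\alpha$ and $g_\alpha,h_\alpha\in V_\beta$ with $\E_\nu[f_\alpha g_\alpha h_\alpha]=1$, and define the score
\[
F(w_1,w_2,w_3)=\sum_\alpha b_\alpha\,f_\alpha(w_1)\,g_\alpha(w_2)\,h_\alpha(w_3).
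\]
By \eqref{eq:star},
\[
\E_{S(Q_1,Q_2,Q_3)}[F]=b(Q_1)\,z_\beta(Q_2)\,z_\beta(Q_3).
\]
For the star laws that generate $\cK(\cQ_0)$, all three factors are nonnegative. For those that generate $\cK(\cP)$, the first factor is negative and the other two are positive. So the mean of $F$ separates the two sets.
\end{proof}

\begin{example}
Take $s=3$, a skew eigenbasis with $m=2$, and the full model with a sufficiently small $\lambda$. For $0\le v<1$, let $P_v\in\cD$ have $z_o=1$ and
\[
z_{i0}=z_{0j}=\tfrac{\lambda}{2}\quad(i,j\geq1),\qquad z_{11}=z_{12}=z_{21}=\tfrac{\lambda^2}{4}(1+v),\qquad z_{22}=\tfrac{\lambda^2}{4}(1-v).
\]
The law of each character alone does not depend on $v$. Rescale the eigenvalues of $M$ and $N$ to $A_i=2x_i/\lambda-1$ and $B_j=2y_j/\lambda-1$. The inequality $A_1B_1+A_1B_2+A_2B_1-A_2B_2\le2$ of Clauser, Horne, Shimony and Holt~\cite{CHSH69} shows that $P_v$ is nonlocal when $4v>2$. On the other hand, $P_0$ is a product, and $P_{1/2}$ is the average of the eight vertices of $\cL$ at which the inequality is tight. So $\{P_v\}$ is detectable exactly when $v>1/2$.
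\end{example}

\subsection{Families that are not diagonal}

\begin{proof}[{\bf Proof of Lemma~\ref{lem:nondiag}}]
The family has type (b). Suppose that the two sets have a common point. Comparing the marginals of $w_1$ shows that $P$ has stationary distribution $\nu$. The marginal of $(w_1,w_2)$ under a star law is $\nu(w_1)(Q_1Q_2)(w_1,w_2)$. Comparing these marginals gives
\[
\varphi(P)\in\cD,\qquad\text{where }\varphi(x)=\sum_kp_kx^{t_k}
\]
for some probability vector $p$ and exponents $t_k>0$. The function $\varphi$ is strictly increasing on $(0,\infty)$, and $P$ is diagonalizable with positive eigenvalues. By interpolation, each $P^t$ is a polynomial in $\varphi(P)$. Since $\cD$ is an algebra containing the identity, $\cP\subset\cD$. This is a contradiction.
\end{proof}

This settles the reversible case of Pagel's model of correlated evolution~\cite{Pa94}, on any number of states.

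\begin{corollary}
Let $R$ be an irreducible reversible rate matrix on $\Omega$ under which the characters never change simultaneously. Suppose that some substitution rate of one character depends on the state of the other. Then for $0<t_0\le t_1$ the family $\{e^{tR}:t_0\le t\le t_1\}$ is detectable in every model.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}(iii) it suffices to show that $e^{t_0R}\notin\cD$. Otherwise $R\in\cD$, by interpolation. Then $R$ maps functions of $X$ to functions of $X$. Applying it to the indicator of $X=a'$ shows that, for $a\ne a'$, the rate $R((a,b),(a',b))$ does not depend on $b$. The same holds with the characters exchanged, contrary to the hypothesis.
\end{proof}

\section{Hidden Violations in Models That Are Not Skew}\label{sec:hidden}

\begin{theorem}\label{thm:hidden}
Suppose that the eigenspaces are not skew, $\lambda$ is small, and $\cM=\cM_\lambda$. Then there is a stochastic matrix $P\in\cD\setminus\cL$, with positive entries and with $0<z_\alpha(P)<\lambda$ for all $\alpha\ne o$, such that $\{P\}$ is hidden on every complete binary tree of even depth.
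\end{theorem}

The family $\{P\}$ is admissible. Under $P$ each character alone evolves by a matrix of the model, so the violation is due entirely to their dependence.

We again use two lemmas. For $i\geq0$, \emph{row} $i$ is the set of joint indices $(i,0),\dots,(i,m)$. For $Q_1,Q_2,Q_3\in\cD$, let $\vis(Q_1,Q_2,Q_3)$ be the vector of the products $z_\alpha(Q_1)z_\beta(Q_2)z_\gamma(Q_3)$, indexed by the visible triples $(\alpha,\beta,\gamma)$.

\begin{lemma}\label{lem:facet}
The polytope $\cL$ has a facet whose Bell inequality $b$ has $b_o\ne0$ and has at least two nonzero coefficients in each row $i\ge1$.
\end{lemma}

\begin{lemma}\label{lem:indep}
Let $b$ be as in Lemma~\ref{lem:facet}, and let $H=\{Q\in\cD:b(Q)=0\}$. If the eigenspaces are not skew, then the coordinates of $\vis$ are linearly independent as functions on $H^3$.
\end{lemma}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:hidden}}]
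Let $U_1,\dots,U_r\in\cQ_0$ be the vertices of the facet, and let $\bar U$ be their average. The polytope $\cL$ has full dimension in the hyperplane $z_o=1$, so the $U_k$ span $H$ linearly. The map $\vis$ is trilinear. By Lemma~\ref{lem:indep}, the $r^3$ vectors $\vis(U_{k_1},U_{k_2},U_{k_3})$ therefore span the whole space in which they lie. They all have $(o,o,o)$-coordinate $1$. Hence their average, which is $\vis(\bar U,\bar U,\bar U)$, is an interior point of their convex hull, relative to the hyperplane on which that coordinate is $1$.

The matrix $\bar U$ has positive entries because $\lambda$ is small. For $\alpha\ne o$, the functionals $z_\alpha$ and $\lambda z_o-z_\alpha$ are nonnegative on $\cL$. Neither is proportional to $b$, which has at least three nonzero coefficients. So neither vanishes on the whole facet, and $0<z_\alpha(\bar U)<\lambda$.

Choose $P\in\cD$ very close to $\bar U$, with $z_o(P)=1$ and $b(P)<0$. Then $P$ is stochastic and nonlocal, and it satisfies the stated bounds. Moreover $\vis(P,P,P)$ is still a convex combination of the vectors $\vis(U_{k_1},U_{k_2},U_{k_3})$. By \eqref{eq:star}, a star law is a linear function of $\vis$. So $S(P,P,P)$ is a mixture of the laws $S(U_{k_1},U_{k_2},U_{k_3})$.

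The edges of a complete binary tree of even depth are partitioned into three-edge stars, centered at the vertices of odd depth. By reversibility, a star with matrices $Q_1,Q_2,Q_3$ takes the state $w_1$ at its top to the states $w_2,w_3$ at its bottom with probability $S(Q_1,Q_2,Q_3)(w_1,w_2,w_3)/\nu(w_1)$. Fix the root state, and draw the three matrices of each star from the above mixture, independently for different stars. This is a mixture of independent processes. On the vertices of even depth, which include the leaves, it has the same law as the process with $P$ on every edge.
\end{proof}

\begin{proof}[{\bf Proof of Lemma~\ref{lem:facet}}]
For $m=1$ the polytope is a tetrahedron, and $b=\lambda^2z_{00}-\lambda z_{10}-\lambda z_{01}+z_{11}$ defines a facet.

For $m\ge2$ we use the inequality of Collins and Gisin~\cite{CG04},
\[
x_1+\sum_{j=1}^m(m-j)y_j+\sum_{\substack{2\le i,j\le m\\ i+j=m+2}}x_iy_j-\sum_{\substack{1\le i,j\le m\\ i+j\le m+1}}x_iy_j\;\ge\;0 .
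\]
Avis and Ito~\cite{AI07} proved that it defines a facet of the polytope \eqref{eq:cor}. For each $i$, the coefficients of $x_iy_1$ and $x_iy_2$ are nonzero. The substitutions $x_i\mapsto1-x_i$ and $y_j\mapsto1-y_j$ induce affine symmetries of the polytope, and they change the coefficients of the products $x_iy_j$ only in sign. Use them to move a vertex that is not on the facet to the origin. The resulting facet has a nonzero constant term.
\end{proof}

\begin{proof}[{\bf Proof of Lemma~\ref{lem:indep}}]
Suppose that $\sum c_{\alpha\beta\gamma}z_\alpha(Q_1)z_\beta(Q_2)z_\gamma(Q_3)$ vanishes on $H^3$, where $c_{\alpha\beta\gamma}=0$ for invisible triples. On $H$ the coordinates $z_\alpha$ with $\alpha\ne o$ are free, and $z_o=\sum_{\alpha\ne o}L_\alpha z_\alpha$ with $L_\alpha=-b_\alpha/b_o$. The visible triples that contain $o$ are $(o,o,o)$ and the rearrangements of $(o,\beta,\beta)$. Substituting for $z_o$ and comparing coefficients, we get for all $\alpha,\beta,\gamma\ne o$ that
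\begin{equation}\label{eq:coef}
c_{\alpha\beta\gamma}+c_{ooo}L_\alpha L_\beta L_\gamma
+\mathbf 1_{\beta=\gamma}\,c_{o\beta\beta}L_\alpha
+\mathbf 1_{\alpha=\gamma}\,c_{\alpha o\alpha}L_\beta
+\mathbf 1_{\alpha=\beta}\,c_{\alpha\alpha o}L_\gamma=0 .
\end{equation}

Since the eigenspaces are not skew, for each $j\in\{0,\dots,m\}$ there is an $i(j)$ such that $(i(j),j,j)$ is invisible. Necessarily $i(j)\ge1$. Given $\beta=(j,k)\ne o$, choose $\alpha\ne\beta$ in row $i(j)$ with $L_\alpha\ne0$. The three rearrangements of $(\alpha,\beta,\beta)$ are invisible. Applying \eqref{eq:coef} to them and dividing by $L_\alpha$ gives
\begin{equation}\label{eq:coef2}
c_{o\beta\beta}=c_{\beta o\beta}=c_{\beta\beta o}=-c_{ooo}L_\beta^2 .
\end{equation}

Now take distinct $\beta,\gamma$ in row $1$ with $L_\beta L_\gamma\ne0$. If $i(1)=1$, then $(\beta,\beta,\beta)$ is invisible, and \eqref{eq:coef} and \eqref{eq:coef2} give $-2c_{ooo}L_\beta^3=0$. If $i(1)\ne1$, take $\alpha$ in row $i(1)$ with $L_\alpha\ne0$. Then $(\alpha,\beta,\gamma)$ is an invisible triple of distinct indices, and \eqref{eq:coef} gives $c_{ooo}L_\alpha L_\beta L_\gamma=0$. In both cases $c_{ooo}=0$. By \eqref{eq:coef2}, all coefficients involving $o$ vanish. By \eqref{eq:coef}, so do the others.
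\end{proof}

\begin{example}
Take $m=1$, uniform $\pi$ and the full model with $\lambda=1/2$. Let $P$ have eigenvalues $z_{10}=z_{01}=1/3$ and $z_{11}=1/16$. This matrix has positive entries for both $s=2$ and $s=4$. It is nonlocal, since the functional in Lemma~\ref{lem:facet} has value $\frac14-\frac13+\frac1{16}<0$. For $s=4$ it is detectable, by Theorem~\ref{thm:main}.

For $s=2$ it is hidden on complete binary trees of even depth. Call a leg of a star \emph{open} for a character if its eigenvalue is $\lambda$, and \emph{closed} if its eigenvalue is $0$. Use the following mixture.
\begin{center}
\begin{tabular}{lcc}
Configuration & Number & Weight of each\\ \hline
all legs open for both characters & 1 & $9/144$\\
all open for one character, all closed for the other & 2 & $41/144$\\
exactly two open for $X$, a different two for $Y$ & 6 & $7/144$\\
all legs closed for both characters & 1 & $11/144$
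\end{tabular}
\end{center}
A visible product involves either no legs or two legs for each character. After dividing by the appropriate powers of $\lambda$, the nonconstant visible products of $P$ are $(2/3)^2$, $(1/4)^2$ and $(1/4)(2/3)^2$. These arise when one character is involved, when both use the same two legs, and when they use different pairs. The mixture gives the same values, namely $64/144$, $9/144$ and $16/144$.
\end{example}

\section{Simultaneous Substitutions in the Jukes--Cantor Model}\label{sec:jc}

In this section $\pi$ is uniform, $m=1$ and $s\ge2$. The symmetry of the model lets us drop the bound $\lambda<1$. We take
\[
\cM=\{\Pi_0+x\Pi_1:0\le x\le1\},
\]
so that the edge lengths under the null hypothesis are completely unrestricted. Let $K=\Pi_0-\Pi_1/(s-1)$ be the matrix that moves to a uniformly chosen different state. For rates $r_X,r_Y,r_{XY}\ge0$, put
\[
R=r_X\,(K-I)\otimes I+r_Y\,I\otimes(K-I)+r_{XY}\,(K\otimes K-I\otimes I).
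\]
Thus $X$ alone changes at rate $r_X$, $Y$ alone changes at rate $r_Y$, and both change together at rate $r_{XY}$.

\begin{theorem}\label{thm:jc}
Let $\cP=\{e^{tR}:t_0\le t\le t_1\}$ with $0<t_0\le t_1<\infty$. If $r_{XY}>(s-1)\min(r_X,r_Y)$, then some tester has error $e^{-\Omega(n)}$ on every tree. Otherwise every member of $\cP$ is local, and $\cP$ is hidden on every tree.
\end{theorem}

\begin{proof}
With $\kappa=s/(s-1)$, the matrix $e^{tR}$ has eigenvalues
\[
z_{10}=e^{-\kappa t(r_X+r_{XY})},\qquad z_{01}=e^{-\kappa t(r_Y+r_{XY})},\qquad z_{11}=e^{-\kappa t\left(r_X+r_Y+\frac{s-2}{s-1}r_{XY}\right)} .
\]
It can be written as
\[
z_{11}\,I\otimes I+(z_{10}-z_{11})\,I\otimes\Pi_0+(z_{01}-z_{11})\,\Pi_0\otimes I+(1-z_{10}-z_{01}+z_{11})\,\Pi_0\otimes\Pi_0 .
\]
The first weight is positive. The last is nonnegative because $z_{11}\ge z_{10}z_{01}$. The second is nonnegative exactly when $r_{XY}\le(s-1)r_Y$, and the third exactly when $r_{XY}\le(s-1)r_X$. If both inequalities hold, then $e^{tR}$ is local and the proof of Theorem~\ref{thm:main}(i) applies.

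Suppose instead that $r_{XY}>(s-1)r_Y$; the other case is symmetric. Give each good leaf $\ell$ the score $A_\ell(1-B_\ell)$, where
\[
A_\ell=\frac{s\,\mathbf 1[X_\ell=X_{\ell'}]-1}{s-1},\qquad B_\ell=\frac{s\,\mathbf 1[Y_\ell=Y_{\ell'}]-1}{s-1}.
\]
Identify $\Sigma$ with $\mathbb Z_s$. Under both hypotheses the transition matrices are translation invariant. So the increments of $W$ across the edges are independent of each other and of the root state. The score depends only on the increments along the path from $\ell$ to $\ell'$, which has two to five edges.

If $Q$ is the product of the matrices on this path, the mean score is $z_{10}(Q)-z_{11}(Q)$. In an independent process this equals $x(1-y)\ge0$ for some $x,y\in[0,1]$. In a $\cP$-process $Q=e^{tR}$ with $2t_0\le t\le5t_1$, so the mean is at most $-\delta$ for some constant $\delta>0$. Answer ``dependent'' when the average score is below $-\delta/2$. There are at least $n/2$ scores, and each increment affects a bounded number of them. McDiarmid's inequality gives error $e^{-\Omega(n)}$.
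\end{proof}

\appendix

\section{Proof of Proposition~\ref{prop:skew}}\label{app:skew}

For $m=1$, skewness means that $(1,1,1)$ is visible. The function $f=\mathbf 1_{\{a\}}-\pi(a)$ has
\[
\E_\pi f^3=\pi(a)(1-\pi(a))(1-2\pi(a)).
\]
This is nonzero for some $a$ unless $s=2$ and $\pi$ is uniform. In that remaining case $V_1$ is spanned by a $\pm1$-valued function of mean zero, and $(1,1,1)$ is invisible.

Let $s\ge3$. By the same formula, $f\mapsto\E_\pi f^3$ is a nonzero polynomial on $V_0^\perp$. So almost every unit vector $f_1\in V_0^\perp$ has $\E_\pi f_1^3\ne0$. Almost every $f_1$ also takes at least three values, and then $f_1^2\notin\operatorname{span}(1,f_1)$. For almost every completion $f_2,\dots,f_{s-1}$ to an orthonormal basis, no $f_i$ is orthogonal to $f_1^2$. Thus $(i,1,1)$ is visible for all $i$.

In Kimura's models~\cite{Ki80,Ki81}, $\pi$ is uniform on $\mathbb Z_2^2$. Let $\chi_1,\chi_2,\chi_3$ be the nontrivial homomorphisms from this group to $\{\pm1\}$. The three-parameter model has $V_i=\operatorname{span}(\chi_i)$. The two-parameter model has $V_1=\operatorname{span}(\chi_1)$ and $V_2=\operatorname{span}(\chi_2,\chi_3)$. In both models, a product of three basis functions of $V_j$, for $j\ge1$, is again one of the $\chi_i$ and has mean zero. So $(j,j,j)$ is invisible for every $j\ge1$, and $(1,0,0)$ is invisible as always. \qed

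\section{Proof of Claim~\ref{clm:good}}\label{app:good}

Let $N_k$ count the vertices whose nearest descendant leaf is at distance at least $k$. Then $N_1=n-1$. Both children of a vertex counted by $N_{k+1}$ are counted by $N_k$, so $N_{k+1}\le N_k/2$. Hence at most $(n-1)/8$ vertices are not shallow. Each of them prevents at most two leaves from being good, namely its sibling or its sibling's children. At most one leaf has no grandparent. So at least $3(n-1)/4\ge n/2$ leaves are good. \qed

\section{Testers That Only Count Leaves}\label{app:census}

The \emph{census} is the vector that records the number of leaves in each joint state. It is all that the tester of~\cite{CKT} uses.

\begin{proposition}
Let $\{P\}$ be admissible. Suppose that $P$ and some $M\in\cM$ have positive entries. Then $\{P\}$ is detectable from the census if and only if the stationary distribution of $P$ differs from $\nu$.
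\end{proposition}

\begin{proof}
If the distributions differ, apply Lemma~\ref{lem:conc} to the indicators of single leaf states.

Otherwise, take a caterpillar tree with root law $\nu$. Let $Z$ be the census when every edge carries $P$, and $Z'$ the census when every edge carries $M\otimes M$. Both have mean $n\nu$. Covariances between leaves decay geometrically with distance, so $\E\|Z-Z'\|_2^2=O(n)$.

Choose $\eta\in(0,1)$ such that all entries of both matrices are at least $\eta/s^2$. In either process we may generate each leaf as follows. With probability $\eta$ it is \emph{refreshed} to a uniform state, and otherwise it is drawn using a residual stochastic matrix. Use the same set of refreshed leaves in the two processes, and let $B$ be its size. Write $Z=D+U$ and $Z'=D'+U'$, where $U$ and $U'$ count the refreshed leaves. Given $(B,D,D')$, each of $U,U'$ is multinomial with $B$ uniform trials.

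It follows that $\E\|D-D'\|_2^2=O(n)$. So for some constant $K$ and all large $n$, with probability at least $1/2$ we have $B\ge\eta n/2$ and $\|D-D'\|_2\le K\sqrt B$. The coordinates of $D-D'$ are integers that sum to zero. On this event, the local limit theorem for the multinomial distribution shows that the conditional laws of $Z$ and $Z'$ are at total variation distance at most $1-c$, for a constant $c>0$. By convexity, the unconditional distance is at most $1-c/2$. Every tester based on the census therefore has error at least $c/2$.
\end{proof}

\end{document}
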